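\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\DD{\boldsymbol{\Delta}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On the Cost of Transferability for Adaptive Spectral Graph Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levie, Isufi and Kutyniok proved that filters in the Cayley smoothness space are linearly stable to perturbations of the graph. On large graphs, filters are often evaluated by adaptive iterations, such as the Lanczos method, which are exact after $k$ steps on signals with $k$ frequencies. We determine how far linear stability extends to implementations with this exactness property. An implementation may apply any polynomial of the Laplacian, chosen in any way from the graph and the signal. On the Cayley smoothness space, the best possible H\"older exponent is $1/(k-1)$, however large the degree. For every continuous filter $g$ we then find a sharp threshold $\gamma(g)$, which is finite exactly when $g$ is analytic. With degree $Rk$ and $R<\gamma(g)$, every implementation has exponentially large stability constants, even on weighted paths. For $R>\gamma(g)$, a regularized least squares method is as stable as the exact filter, up to an exponentially small term. For Cayley filters on spectra in $[0,M]$, the threshold is of order $\sqrt M$ for large $M$.
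\end{abstract}

\section{Introduction}

A graph convolutional network is trained on some graphs and applied to others. Its filters should therefore be transferable: similar graphs, carrying the same signal, should give similar outputs. Levie, Isufi and Kutyniok \cite{LIK} proved this for spectral filters $g(\DD)$ with $g$ in the Cayley smoothness space. The change in the filter is at most a constant times the change in the Laplacian $\DD$. Later work treated other perturbation models and whole networks \cite{Gama,Kenlay,LHBBK}, and the functions that obey such a bound for all self-adjoint matrices are surveyed in \cite{AP}. These results concern the exact operator $g(\DD)$. As noted in \cite{LIK}, on a large graph the output has to be computed iteratively.

Iterative filtering comes in two kinds. Fixed methods, such as Chebyshev expansions, choose their coefficients in advance. Adaptive methods, such as Lanczos filtering \cite{Susnjara} and conjugate gradient ARMA filtering \cite{Liu}, fit the coefficients to the input. Their basic advantage is that a signal with few frequencies is filtered exactly in few steps. We ask whether any method can have both this advantage and linear stability, and how many steps it needs.

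Previous work studied the sensitivity of particular adaptive methods. First-order condition numbers at a given input were derived for conjugate gradients in \cite{Gratton} and for the Lanczos basis in \cite{MS}. Finite precision runs were related to perturbed spectra in \cite{Greenbaum}, and forward stability for regular spectral distributions was proved in \cite{CT}. The closest lower bound is in \cite{MMS}: approximating $1/\lambda$ on tiny intervals around a few eigenvalues may require a degree that is a fixed power of the condition number. That bound concerns one function and does not locate a threshold.

In this paper we prove lower bounds for all adaptive polynomial methods, together with matching constructions. The theorem of \cite{LIK} does not extend to such methods, already when they are exact on three frequencies. For each continuous filter, we find the number of steps per frequency at which linear stability becomes possible.

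Several tools are classical. Polynomials with a zero of high order are the incomplete polynomials of \cite{Lorentz,SV}, which we handle by weighted potential theory \cite{ST}. Combining annihilating factors with Chebyshev polynomials is standard in the analysis of conjugate gradients \cite{AL}. Interpolation with surplus degree was studied in \cite{EKS}, and the two discs of Proposition \ref{prop} are known from interpolation at arbitrary nodes \cite{Krylov}. Our regularization is tied to a residual, as in \cite{YF}, and its analysis follows the least squares perturbation argument of \cite{Wedin}.

\section{Preliminaries}
\subsection{Spectral graph filters}

Fix a band $I=[0,M]$. A \emph{Laplacian} is a self-adjoint matrix $\DD$, of any size, with spectrum in $I$. A \emph{signal} is a unit vector $f$, and a \emph{filter} is a continuous function $g:I\to\CC$. We write $\norm{g}_I$ for the maximum of $\abs g$, $g[x_1,\dots,x_k]$ for divided differences, and $\cP_m$ for the polynomials of degree at most $m$. Positive constants $c,C$ may change from line to line. They never depend on the Laplacian or the signal.

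Let $\cC(\lambda)=\frac{\lambda-i}{\lambda+i}$. The Cayley smoothness space $Cay^1$ consists of the filters $g=\sum_{l\ge0}c_l\cC^l$ with $\norm g_\cC=\sum l\abs{c_l}<\infty$.\footnote{In \cite{LIK}, $g$ is also required to lie in $L^2(\RR)$. Our example (\ref{g0}) meets this requirement after adding a multiple of $\cC$, which does not affect the proof.} The telescoping argument of \cite{LIK}, combined with the resolvent identity, gives
\begin{equation}\label{lik}
\norm{g(\DD)-g(\DD')}\le2\norm g_\cC\norm{\DD-\DD'}.
\end{equation}

Let $T_n$ be the Chebyshev polynomials rescaled to $I$, and let
\[G(z)=\arcosh\frac{\abs z+\abs{z-M}}{M}\]
be the Green function of $\CC\setminus I$. Then $\norm{T_n}_I=1$ and $\abs{T_n(z)}\ge\sinh(nG(z))$. Bernstein's growth estimate states that $\abs{p(z)}\le\norm p_Ie^{mG(z)}$ for $p\in\cP_m$.

\subsection{Adaptive implementations of spectral filters}

We say that $f$ \emph{has at most $k$ frequencies} if it is a sum of at most $k$ eigenvectors of $\DD$.

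\begin{definition}
An \emph{implementation of degree $m$} is any map $\Phi$ with
\[\Phi(\DD,f)\in\operatorname{span}\{f,\DD f,\dots,\DD^mf\}\]
for all Laplacians and signals. It is \emph{$k$-exact} for $g$ if $\Phi(\DD,f)=g(\DD)f$ whenever $f$ has at most $k$ frequencies. For $0<\alpha\le1$, it is \emph{$\alpha$-stable} with constant $L$ if
\begin{equation}\label{stab}
\norm{\Phi(\DD,f)-\Phi(\DD',f)}\le L\norm{\DD-\DD'}^\alpha
\end{equation}
for all $\DD,\DD',f$. It is \emph{$\alpha$-stable on paths} if (\ref{stab}) holds whenever $\DD,\DD'$ are unnormalized Laplacians of a path graph with nonnegative weights. \emph{Linear stability} is the case $\alpha=1$.
\end{definition}

The Lanczos method with $k$ steps is $k$-exact and has degree $k-1$. More generally, a method is $k$-exact if its error on each input is at most some finite multiple of the best error attainable with degree $k-1$. Guarantees of this form are a central topic in the study of Krylov methods, see \cite{CP}. Fixed methods are in general not $k$-exact, and our lower bounds do not concern them. All arithmetic in this paper is exact.

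\section{Main results}
\subsection{H\"older stability in the Cayley smoothness space}

The first result shows what remains of (\ref{lik}) for $k$-exact implementations.

\begin{theorem}\label{thm1}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] Every $g\in Cay^1$ has a $k$-exact implementation of degree $k-1$ with
\[\norm{\Phi(\DD,f)-\Phi(\DD',f)}\le C_{k,M}\norm g_\cC\norm{\DD-\DD'}^{1/(k-1)}.\]
\item[(b)] The filter
\begin{equation}\label{g0}
g_0(\lambda)=\sum_{j=1}^\infty\frac1{j^22^j}\Big(\frac{\cC(\lambda)}{\cC(M/2)}\Big)^{2^j}
\end{equation}
is in $Cay^1$. No $k$-exact implementation of $g_0$, of any degree, is $\alpha$-stable on paths with $\alpha>1/(k-1)$.
\end{enumerate}
\end{theorem}

The construction in (a) uses exact filter outputs to choose its coefficients. It shows that (b) is sharp, but it is not an efficient algorithm.

\subsection{The cost of linear stability}

For smoother filters, extra degree can restore linear stability. The amount needed is governed by a scalar extremal problem.

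\begin{definition}
Let $z\in\CC$ and $x\in I$. A \emph{notch of order $n\ge1$} for $(z,x)$ is a polynomial $P$, divisible by $(\lambda-x)^n$, with $\abs{P(z)}>\norm P_I$. Its \emph{ratio} is $\deg P/n$. Let $\gamma(z,x)$ be the infimum of the ratios of all notches, and set
\[\gamma(z)=\sup_{x\in I}\gamma(z,x),\qquad K_R=\{z\in\CC:\gamma(z)\ge R\}.\]
The \emph{stability cost} of a filter $g$ is
\[\gamma(g)=\inf\{R>1:\ g\text{ extends holomorphically to a neighborhood of }K_R\}.\]
Here $\inf\emptyset=\infty$.
\end{definition}

For $R>1$ the sets $K_R$ are compact, and they decrease to $I$ as $R\to\infty$ (Lemma \ref{notch} and Proposition \ref{prop}). Thus $\gamma(g)$ is finite exactly when $g$ is analytic on $I$. The next theorem is our main result.

\begin{theorem}\label{thm2}
Let $g$ be any filter.
\begin{enumerate}
\item[(a)] If $R>\gamma(g)$, there are $k$-exact implementations $\Phi_k$, $k\ge1$, of degree less than $Rk$, with
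\begin{align*}
\norm{\Phi_k(\DD,f)-g(\DD)f}&\le Ce^{-ck},\\
\norm{\Phi_k(\DD,f)-\Phi_k(\DD',f)}&\le\norm{g(\DD)-g(\DD')}+Ce^{-ck}\norm{\DD-\DD'}\le C'\norm{\DD-\DD'}.
\end{align*}
The constants do not depend on $k$, and $\Phi_k$ accesses $\DD$ only through $\lfloor Rk\rfloor$ matrix-vector products.
\item[(b)] Let $1\le R<\gamma(g)$. For each large $k$, let $\Phi_k$ be any $k$-exact implementation of degree at most $Rk$, and let $L_k\in[0,\infty]$ be its best constant of linear stability on paths. Then there is $c>0$ with $L_k\ge e^{ck}$ for infinitely many $k$. If $g$ is rational, this holds for all large $k$.
\end{enumerate}
\end{theorem}

The coefficients in (a) depend on the input only through inner products of the vectors $\DD^jf$. Hence $\Phi_k$ is also equivariant, and so transferable in the sense of \cite{LIK}. We do not decide the borderline case $R=\gamma(g)$. The cost can be evaluated as follows.

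\begin{proposition}\label{prop}
\begin{enumerate}
\item[(i)] For $z\notin I$, $\ \frac1{eG(z)}\le\gamma(z)\le\big\lceil\frac2{G(z)}\big\rceil$.
\item[(ii)] $\gamma(z)=1$ if and only if $\abs z\ge M$ and $\abs{z-M}\ge M$.
\item[(iii)] If $g$ is rational and not a polynomial, then $\gamma(g)$ is the maximum of $\gamma(z)$ over its finite poles.
\item[(iv)] Let $a>0$ and $\kappa=1+M/a>2$. Then $\theta=1/\gamma(-a)$ is the unique solution in $(0,1)$ of
\begin{equation}\label{root}
\artanh u=\theta\artanh\frac\theta u,\qquad u=\sqrt{\theta^2+\frac{1-\theta^2}\kappa}.
\end{equation}
As $\kappa\to\infty$, $\gamma(-a)/\sqrt\kappa\to\sqrt{s_0^2-1}=0.6627\ldots$, where $s_0>0$ solves $\coth s_0=s_0$.
\end{enumerate}
\end{proposition}

\section{Examples}

\noindent\emph{ChebNets and heat kernels.} Entire filters have $\gamma(g)=1$, so any fixed proportion of extra steps suffices.

\smallskip\noindent\emph{Band-pass filters.} A nonzero filter that vanishes on a subinterval has $\gamma(g)=\infty$, even if it is infinitely differentiable. No degree proportional to $k$ gives uniform linear stability.

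\smallskip\noindent\emph{Tikhonov filters.} For $g(\lambda)=a/(a+\lambda)$, the cost is $1$ when $\kappa=1+M/a\le2$. It is $3/2$ when $\kappa=5$, and asymptotic to $0.6627\ldots\sqrt\kappa$ for large $\kappa$. Here one can ask for more than exactness. For every $R>\gamma(g)$, the stable method can be chosen so that, on every input, its residual is at most $\sqrt2$ times that of $k$ conjugate gradient steps. We verify this at the end of Section \ref{proofs}. For $R<\gamma(g)$, no finite factor in place of $\sqrt2$ is compatible with uniform linear stability.

\smallskip\noindent\emph{General rational functions.} Let $g=Q_1/Q_2$, with $Q_2>0$ on $I$ and $d=\deg Q_2\ge1$. The method of \cite{Liu} applies conjugate gradients to $Q_2(\DD)y=Q_1(\DD)f$. Started at zero, its $k$th iterate is $k$-exact and has degree $dk+O(1)$. Its stability constant therefore grows exponentially whenever some pole of $g$ has $G(z)<1/(ed)$.

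\smallskip\noindent\emph{CayleyNets.} A nonconstant polynomial in $\cC$ has its only pole at $-i$. Its cost is thus $\gamma(-i)$, whatever its order and coefficients. This exceeds $1$ exactly when $M>1$, so Lanczos evaluation is exponentially unstable on every such band. Since $G(-i)\sim\sqrt{2/M}$, the cost lies between $0.26\sqrt M$ and $1.42\sqrt M$ for large $M$. In contrast, the bound (\ref{lik}) for the exact filter does not involve $M$. These statements do not concern the fixed Jacobi scheme of \cite{Cayley}.

\section{Proofs of the main results}\label{proofs}

Both lower bounds rest on the following lemma, which extracts bounded interpolants from a stable implementation.

\begin{lemma}\label{path}
Let $\Phi$ be a $k$-exact implementation of $g$ of degree $m$ that is $\alpha$-stable on paths with constant $L$. Let $\nu=m+k+1$ and $M'<M$. There is $\eta_0>0$ such that, for all distinct $x_1,\dots,x_k\in[0,M']$ and all $0<\eta\le\eta_0$, some $p\in\cP_m$ satisfies
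\[\norm p_I\le8(M+1)\nu^{3/2}\big(\norm g_I+L\eta^{\alpha-1}\big),\qquad\max_j\abs{p(x_j)-g(x_j)}\le C\eta^\alpha.\]
Here $C$ does not depend on $\eta$ or on the nodes $x_j$.
\end{lemma}

\begin{proof}
Let $y_0,\dots,y_m$ be the zeros of $T_{m+1}$, and consider the list
\[(d_1,\dots,d_n)=(x_1,y_0,x_1,y_1,\dots,x_1,y_m,x_1,x_2,\dots,x_k).\]
On the path with $2n$ vertices, give the edge $\{2i-1,2i\}$ weight $d_i/2$ and all other edges weight zero. Its Laplacian $\DD$ has orthonormal eigenvectors $\phi_i=(e_{2i-1}-e_{2i})/\sqrt2$ with eigenvalues $d_i$, and its other eigenvalues are zero. Let $f=\nu^{-1/2}\sum\phi_i$, summed over the $\nu$ positions that carry one of the symbols $x_j$. This signal has at most $k$ frequencies.

Let $\mathbf E$ be the Laplacian with weight $1/2$ on each edge $\{2i,2i+1\}$. Then $\norm{\mathbf E}=1$. Moreover, $\ip{\mathbf E\phi_i}{\phi_j}$ equals $1/4$ for $\abs{i-j}=1$ and vanishes for $\abs{i-j}>1$. For small $\eta\le1$, the matrix $\DD'=\DD+\eta\mathbf E$ is a path Laplacian with spectrum in $I$. Write $\Phi(\DD',f)=p(\DD')f$ with $p\in\cP_m$. Exactness and stability give
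\begin{equation}\label{close}
\norm{p(\DD')f-g(\DD)f}\le L\eta^\alpha.
\end{equation}
Expanding monomials gives $p(\DD')=p(\DD)+\eta\mathbf D+\eta^2\mathbf F$, where
\[\ip{\mathbf D\phi_i}{\phi_j}=p[d_i,d_j]\ip{\mathbf E\phi_i}{\phi_j},\qquad\norm{\mathbf D},\norm{\mathbf F}\le C_0\norm p_I,\]
and $C_0$ depends only on $m$ and $M$.

Take the components of (\ref{close}) along the $\phi_i$. Both neighbors of each $y_l$ in the list are $x_1$, so
\begin{align}
\abs{p(x_j)-g(x_j)}&\le\sqrt\nu\,\big(L\eta^\alpha+2C_0\eta\norm p_I\big),\label{atx}\\
\abs{p[x_1,y_l]}&\le2\sqrt\nu\,\big(L\eta^{\alpha-1}+C_0\eta\norm p_I\big).\nonumber
\end{align}
Since $p(y_l)=p(x_1)+(y_l-x_1)p[x_1,y_l]$, we obtain
\[\abs{p(y_l)}\le\norm g_I+2(M+1)\sqrt\nu\,\big(L\eta^{\alpha-1}+C_0\eta\norm p_I\big).\]
Discrete orthogonality of the $T_j$ gives $\norm p_I\le(2m+1)\max_l\abs{p(y_l)}$. Choose $\eta_0$ so that the resulting coefficient of $\norm p_I$ on the right is at most $1/2$. This proves the first bound, and (\ref{atx}) then gives the second.
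\end{proof}

Both upper bounds use a regularized least squares fit. Let $A$ be a linear map between finite-dimensional Hilbert spaces, let $b$ be a vector in its target space, and put
\[\tau=\min_{\norm v\le1}\norm{b-Av}.\]
If $\tau=0$, set $S(A,b)=b$. Otherwise set $S(A,b)=Av_*$, where $v_*$ minimizes $\norm{b-Av}^2+\tau^2\norm v^2$ over all $v$.

\begin{lemma}\label{ls}
The vector $S=S(A,b)$ lies in the range of $A$, and satisfies $\norm S\le\norm b$ and $\norm{b-S}\le\sqrt2\,\tau$. Moreover,
\[\norm{S(A,b)-S(A',b')}\le6\big(\norm{A-A'}+\norm{b-b'}\big).\]
\end{lemma}

\begin{proof}
The first assertions are clear if $\tau=0$. If $\tau>0$, then $S=AA^*(AA^*+\tau^2)^{-1}b$, so $\norm S\le\norm b$. Define $\tilde Av=(Av,\tau v)$, $\tilde b=(b,0)$ and $\tilde r=\tilde b-\tilde Av_*$. Then $\tilde A^*\tilde r=0$. Comparison with a vector attaining $\tau$ gives $\norm{\tilde r}\le\sqrt2\tau$. Hence $\norm{b-S}\le\sqrt2\tau$ and $\norm{v_*}\le\sqrt2$.

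Let $\delta=\norm{A-A'}+\norm{b-b'}$, so that $\abs{\tau-\tau'}\le\delta$. By symmetry, assume $\tau'\le\tau$. If $\tau'=0$, then $\norm{S-S'}\le\sqrt2\tau+\delta\le3\delta$. Otherwise $\|\tilde A-\tilde A'\|\le\sqrt2\delta$. With $\Pi$ the orthogonal projection onto the range of $\tilde A$,
\[\tilde r-\tilde r'=(1-\Pi)\big(\tilde b-\tilde b'-(\tilde A-\tilde A')v_*'\big)-\Pi\tilde r'.\]
The first term has norm at most $3\delta$. Since $\|\tilde Av\|\ge\tau\norm v$ for all $v$,
\[\norm{\Pi\tilde r'}\le\tau^{-1}\|\tilde A^*\tilde r'\|=\tau^{-1}\|(\tilde A-\tilde A')^*\tilde r'\|\le2\delta.\]
Thus $\norm{S-S'}\le\norm{\tilde r-\tilde r'}+\norm{b-b'}\le6\delta$.
\end{proof}

We make $\cP_m$ a Hilbert space, with $\norm p_T$ the Euclidean norm of the Chebyshev coefficients of $p$. Then $\norm p_T\le\sqrt2\norm p_I$, $\norm p_I\le\sqrt{m+1}\norm p_T$, and
\begin{equation}\label{cheb}
\norm{p(\DD)-p(\DD')}\le\tfrac2M\,m^{5/2}\norm p_T\norm{\DD-\DD'}.
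\end{equation}
To see (\ref{cheb}), put $\mathbf H=\frac2M(\DD-\DD')$. The three-term recurrence gives
\[T_j(\DD)-T_j(\DD')=U_{j-1}(\DD)\mathbf H+2\sum_{i=1}^{j-1}U_{j-1-i}(\DD)\,\mathbf H\,T_i(\DD'),\]
where the rescaled polynomials of the second kind satisfy $\norm{U_i}_I=i+1$. The right side has norm at most $j^2\norm{\mathbf H}$, and (\ref{cheb}) follows by Cauchy--Schwarz.

\begin{proof}[Proof of Theorem \ref{thm1}]
(a) For $l\ge1$, the derivatives of $\cC^l$ of order less than $k$ are $O(l^{k-1})$ on $I$. By Newton's formula, the Lagrange interpolant $p$ of $\cC^l$ at any $k$ or fewer nodes satisfies $\norm p_T\le B_l:=Cl^{k-1}$. Define $\Psi_l(\DD,f)=S(A,b)$, where
\[Ap=B_l\,p(\DD)f\quad(p\in\cP_{k-1}),\qquad b=\cC(\DD)^lf.\]
If $f$ has at most $k$ frequencies, then $\tau=0$. Hence $\Psi_l$ is a $k$-exact implementation of $\cC^l$ of degree $k-1$. With $\epsilon=\norm{\DD-\DD'}$, Lemma \ref{ls}, (\ref{lik}) and (\ref{cheb}) give
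\[\norm{\Psi_l(\DD,f)-\Psi_l(\DD',f)}\le\min\{2,Cl^{k-1}\epsilon\}\le C'l\,\epsilon^{1/(k-1)}.\]
Take $\Phi=c_0f+\sum_{l\ge1}c_l\Psi_l$.

(b) We have $\norm{g_0}_\cC=\sum j^{-2}<\infty$. Near $\lambda=M/2$, the equation $\cC(\lambda)/\cC(M/2)=e^{it}$ defines a smooth coordinate $\lambda(t)$, and
\[h(t):=g_0(\lambda(t))=\sum_jj^{-2}2^{-j}e^{i2^jt}.\]
Suppose that a $k$-exact implementation of degree $m$ is $\alpha$-stable on paths. Put $r=k-1$ and $\nabla h(t)=h(t+\delta)-h(t)$. Apply Lemma \ref{path} with the nodes $\lambda(t),\lambda(t+\delta),\dots,\lambda(t+r\delta)$ and with $\eta=\delta^r$. Since $m$ is fixed, the $r$th derivative of $p(\lambda(t))$ is at most $C\norm p_I$ near $t=0$. Uniformly for small $\abs t$ and $\delta>0$, it follows that
\[\abs{\nabla^rh(t)}\le C\eta^\alpha+C\delta^r\norm p_I\le C'\delta^{\alpha r}.\]
Taking $r$ more differences yields
\[4^r\sum_jj^{-2}2^{-j}\sin^{2r}(2^{j-1}\delta)=\abs{\nabla^{2r}h(-r\delta)}\le C\delta^{\alpha r}.\]
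The choice $\delta=\pi2^{-j}$ gives $j^{-2}2^{-j}\le C2^{-j\alpha r}$ for all large $j$. Hence $\alpha r\le1$.
\end{proof}

To annihilate arbitrary frequencies, we multiply notches.

\begin{lemma}\label{notch}
Let $R>1$. Then $K_R$ is compact and contains $I$. For each compact $\Gamma\subset\CC\setminus K_R$ there are $c,C>0$ with the following property. For all $k\ge1$, $z\in\Gamma$ and $x_1,\dots,x_k\in I$, some polynomial $\rho$ satisfies
\[\deg\rho\le Rk,\qquad\rho(z)=1,\qquad\rho(x_1)=\dots=\rho(x_k)=0,\qquad\norm\rho_I\le Ce^{-ck}.\]
\end{lemma}

\begin{proof}
Let $(\lambda-x_0)^nQ$ be a notch for $(z_0,x_0)$. By continuity, there are $\sigma<1$ and a neighborhood $Z\times J$ of $(z_0,x_0)$ such that
\begin{equation}\label{box}
P=Q\prod_{i=1}^n(\lambda-\xi_i)\quad\text{satisfies}\quad\norm P_I\le\sigma\abs{P(z)}\qquad(z\in Z,\ \xi_i\in J).
\end{equation}
Thus $\gamma(z,x)$ is upper semicontinuous, and so is $\gamma(z)$, because $I$ is compact. For $\abs z>2M$ the polynomial $\lambda-x$ is a notch, while for $z\in I$ there is none. This proves the first assertion.

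Cover $\Gamma\times I$ by finitely many boxes $Z\times J$ that come from notches of ratio less than $R$. Given $z$, assign each $x_j$ to a box containing $(z,x_j)$. Split the nodes of each box into groups whose size is the order $n$ of its notch. Only a bounded number of nodes are left over.

Let $\rho$ be the product of the factors $P/P(z)$ from (\ref{box}), one per group, and of $(\lambda-x_j)/(z-x_j)$, one per leftover node. Its degree is at most $Rk$. The leftover factors are uniformly bounded. The other factors number at least $ck-C$, and their norms are uniformly less than $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(a)]
The filter extends holomorphically to a neighborhood of $K_R$. Choose a cycle $\Gamma$ in that neighborhood, disjoint from $K_R$, such that
\[g(\lambda)=\frac1{2\pi i}\int_\Gamma\frac{g(z)}{z-\lambda}\,dz\qquad(\lambda\in I).\]
By the resolvent identity, $\norm{g(\DD)-g(\DD')}\le C\norm{\DD-\DD'}$.

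Let $m=\lfloor Rk\rfloor$ and $B=\sqrt2Ce^{-ck}$, with the constants of Lemma \ref{notch}. For $z\in\Gamma$, let $\Pi_z$ be the orthogonal projection of $\cP_m$ onto the polynomials that vanish at $z$. Let $\rho_z\in\cP_m$ have least norm subject to $\rho_z(z)=1$. Both depend continuously on $z$, and $\norm{\rho_z}_T\le B$. Define
\[Ap=B\,(\Pi_zp)(\DD)f,\qquad b=\rho_z(\DD)f,\qquad r_z=b-S(A,b).\]
If $\rho\in\cP_m$, $\rho(z)=1$ and $\norm\rho_T\le B$, then $v=(\rho_z-\rho)/B$ has norm at most $1$ by Pythagoras' theorem, and $b-Av=\rho(\DD)f$. For every such $\rho$, Lemma \ref{ls} gives
\begin{equation}\label{oracle}
\norm{r_z}\le\sqrt2\norm{\rho(\DD)f}.
\end{equation}
By Lemma \ref{notch}, $r_z=0$ whenever $f$ has at most $k$ frequencies.

Since $S(A,b)$ is in the range of $A$, we have $r_z=\hat\rho(\DD)f$ for some $\hat\rho\in\cP_m$ with $\hat\rho(z)=1$. The quotient $(1-\hat\rho(\lambda))/(z-\lambda)$ lies in $\cP_{m-1}$, and $r_z$ is continuous in $z$. Therefore
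\[\Phi_k(\DD,f)=\frac1{2\pi i}\int_\Gamma g(z)(z-\DD)^{-1}(f-r_z)\,dz\]
is a $k$-exact implementation of degree $m-1$. It is determined by the vectors $f,\DD f,\dots,\DD^mf$.

Let $r_z'$ be the residual for $\DD'$. By (\ref{oracle}), Lemma \ref{ls} and (\ref{cheb}),
\[\norm{r_z}\le C\sqrt m\,B,\qquad\norm{r_z-r_z'}\le Cm^{5/2}B\norm{\DD-\DD'}.\]
On $\Gamma$, the resolvents are uniformly bounded and uniformly Lipschitz in $\DD$. Hence both the norm and the Lipschitz constant of $\Phi_k(\DD,f)-g(\DD)f$ are at most $Cm^{5/2}B$. Decreasing $c$ absorbs the power of $m$.
\end{proof}

For the converse, we quote the basic facts on weighted equilibrium measures and Fekete polynomials \cite[Chapters I and III]{ST}, specialized to our weight.

\begin{lemma}\label{pot}
Let $x\in I$, $R>1$ and $w(s)=\abs{s-x}^{1/(R-1)}$. There are a probability measure $\mu$, compactly supported in $I\setminus\{x\}$, and a constant $F_w$, such that $U(z)=F_w+\int\log\abs{z-s}\,d\mu(s)$ has the following properties.
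\begin{enumerate}
\item[(1)] $U$ is continuous on $\CC$, and $U+\log w=0$ on the support of $\mu$.
\item[(2)] $\abs{Q(z)}\le\norm{w^nQ}_Ie^{nU(z)}$ for all $Q\in\cP_n$ and $z\in\CC$.
\item[(3)] There are polynomials $Q_n$ of degree $n$, with all zeros in $I$, such that $(\abs{Q_n(z)}/\norm{w^nQ_n}_I)^{1/n}\to e^{U(z)}$ for $z\notin I$.
\end{enumerate}
\end{lemma}

Define
\[V(z)=\log\abs{z-x}+(R-1)U(z),\qquad D_{x,R}=\{V<0\},\qquad\Omega_R=\bigcup_{x\in I}D_{x,R}.\]

\begin{lemma}\label{dom}
\begin{enumerate}
\item[(a)] The set $D_{x,R}$ is open and connected, and contains $x$. With each point $z$, it contains the segment $[z,\bar z]$.
\item[(b)] On each compact subset of $D_{x,R}$, we have $\abs{P(z)}\le Ce^{-ck}\norm P_I$ for all $k\ge1$ and all $P$ of degree at most $Rk$ that are divisible by $(\lambda-x)^k$.
\item[(c)] If $z\in D_{x,R}$, then $\gamma(z,x)\ge R$. If $z\notin I\cup D_{x,R}$, then $\gamma(z,x)\le R$.
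\end{enumerate}
In particular, $\Omega_R$ is a connected neighborhood of $I$, and $K_{R'}\subset\Omega_R\subset K_R$ for $R'>R$.
\end{lemma}

\begin{proof}
(a) The function $V$ is continuous off $x$, and tends to $-\infty$ at $x$ and to $+\infty$ at infinity. It vanishes on the support of $\mu$. On a component of $\{V<0\}$ that misses $x$, it would be harmonic with zero boundary values, which is impossible. Finally, $V$ is even in $\operatorname{Im}z$ and increases with $\abs{\operatorname{Im}z}$.

(b) Write $P=(\lambda-x)^kQ$ and $n=\lceil(R-1)k\rceil$. Then $Q\in\cP_n$ and $\norm{w^nQ}_I\le C\norm P_I$. Lemma \ref{pot}(2) gives $\abs{P(z)}\le Ce^{kV(z)}\norm P_I$ on compact sets.

(c) The powers of a notch of ratio less than $R$ would contradict (b). For the second assertion, let $z\notin I$, $V(z)\ge0$ and $\delta>0$. Put
\begin{equation}\label{fek}
P_n=(\lambda-x)^{\lceil n/(R-1)\rceil}\,Q_n\,T_{\lceil\delta n\rceil}.
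\end{equation}
By Lemma \ref{pot}(3),
\[\liminf_{n\to\infty}\frac1n\log\frac{\abs{P_n(z)}}{\norm{P_n}_I}\ge\frac{V(z)}{R-1}+\delta G(z)>0.\]
So $P_n$ is a notch for large $n$, and its ratio tends to $R+\delta(R-1)$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(b)]
Whenever $L_k<\infty$, apply Lemma \ref{path} with $\alpha=1$ and let $\eta\to0$ along a subsequence. We find that $g$ can be interpolated at any $k$ distinct nodes in $[0,M)$ by a polynomial $p$ with
\begin{equation}\label{interp}
\deg p\le Rk,\qquad\norm p_I\le B_k:=Ck^{3/2}(1+L_k).
\end{equation}
Suppose that the first conclusion fails. Then $B_k\le e^{o(k)}$.

We first show that $g$ is analytic on $I$. Bernstein's growth estimate and Cauchy's estimate on unit discs give a constant $C_1$ such that, for all large $k$ and all such nodes,
\[\abs{g[x_1,\dots,x_k]}=\abs{p[x_1,\dots,x_k]}\le\frac{\|p^{(k-1)}\|_I}{(k-1)!}\le C_1^k.\]
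Given $x\in I$, take a sequence of distinct nodes in $[0,M)$ within $1/(4C_1)$ of $x$. The Newton series of $g$ at these nodes converges uniformly on the disc $\abs{z-x}\le1/(4C_1)$. At any other point of $[0,M)$ in this disc, its $k$th remainder is at most $C_1^{k+1}(2C_1)^{-k}$. By continuity, the sum equals $g$ on the part of $I$ in the disc.

Next, let the nodes in (\ref{interp}) tend to a point $x\in I$. A subsequence of the interpolants converges to a polynomial $p_k$ that satisfies (\ref{interp}). Since divided differences converge, $p_k$ has the same first $k$ Taylor coefficients at $x$ as $g$.

Fix $R<R_1<R_2<\gamma(g)$. For large $k$, the difference $p_{k+1}-p_k$ has degree at most $R_1k$, is divisible by $(\lambda-x)^k$, and has norm at most $e^{o(k)}$. By Lemma \ref{dom}(b), $p_k$ converges locally uniformly on $D_{x,R_1}$. The limit $g_x$ is holomorphic and has the Taylor series of $g$ at $x$.

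These extensions are consistent. By Lemma \ref{dom}(a), $J_x=D_{x,R_1}\cap\RR$ is the projection of $D_{x,R_1}$ to the real axis, hence an open interval. Thus $g_x=g$ on $J_x\cap I$. A nonempty intersection $D_{x,R_1}\cap D_{y,R_1}$ is a union of vertical segments through $J_x\cap J_y$, so it is connected. The interval $J_x\cap J_y$ meets the segment between $x$ and $y$, and so contains a subinterval of $I$. Hence $g_x=g_y$ on the intersection. We have extended $g$ to $\Omega_{R_1}\supset K_{R_2}$, which contradicts $R_2<\gamma(g)$.

Finally, let $g=P_1/P_2$ be rational, in lowest terms. Since $R_2<\gamma(g)$, some pole $z$ lies in $K_{R_2}$, and hence in some $D_{x,R_1}$. Whenever $L_k<\infty$, construct $p_k$ at this $x$ as above. For large $k$, Lemma \ref{dom}(b) applies to $P_1-p_kP_2$ and gives
\[0<\abs{P_1(z)}\le Ce^{-ck}(1+B_k).\]
Thus $L_k$ is exponentially large for all large $k$.
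\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
(i) Let $j=\lceil2/G(z)\rceil$. Since $\sinh2-1>2$, the polynomial $T_j-T_j(x)$ is a notch of order one. This gives the upper bound.

For the lower bound, put $\lambda(t)=M\sin^2(t/2)$. Write $z=\lambda(t_0+iG(z))$ with $t_0$ real, and let $x=\lambda(t_0)$. If $P\in\cP_m$ is divisible by $(\lambda-x)^n$, then $P(\lambda(t))$ is a trigonometric polynomial that vanishes to order at least $n$ at $t_0$. By Bernstein's inequality, its $j$th derivative there is at most $m^j\norm P_I$ in modulus. If $mG(z)\le n/e$, Taylor's formula gives
\[\abs{P(z)}\le\norm P_I\sum_{j\ge n}\frac{(n/e)^j}{j!}\le\norm P_I,\]
so $P$ is not a notch.

(ii) If $\abs z,\abs{z-M}\ge M$, then $\abs{z-x}\ge\max\{x,M-x\}$ for all $x\in I$. Fix $j$ with $\abs{T_j(z)}>1$. The notches $(\lambda-x)^nT_j$ have ratios tending to $1$.

Conversely, by symmetry assume $\abs z<M'<M$. For $P=\lambda^nQ$, the growth estimate on $[M',M]$ gives $\abs{P(z)}\le(\abs z/M')^nC^{\deg Q}\norm P_I$. So every notch for $(z,0)$ has $\deg Q\ge cn$.

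(iii) If $R$ exceeds the stated maximum, then $K_R$ contains no pole. If $1<R<\gamma(z)$ for a pole $z$, then $z$ lies in the connected open set $\Omega_R\subset K_R$. By the identity theorem, $g$ has no holomorphic extension to that set.

(iv) Rescale to $M=1$, and take $x=0$ and $R=1/\theta$. For this weight, the support of $\mu$ is $[\theta^2,1]$, see \cite{SV} and \cite[Chapter IV]{ST}. The function $u=\sqrt{(z-\theta^2)/(z-1)}$ maps its complement in the sphere onto the right half-plane, with $u(0)=\theta$ and $u(\infty)=1$. Hence
\[\theta V(z)=\log\abs{\frac{u+1}{u-1}}-\theta\log\abs{\frac{u+\theta}{u-\theta}},\]
because the difference of the two sides is bounded and harmonic off the support, and vanishes on it.

At $z=-a$, the value of $u$ is the one in (\ref{root}), and $\theta V(-a)=2F(\theta)$, where $F(\theta)=\artanh u-\theta\artanh(\theta/u)$. Using $u^2-\theta^2=(1-\theta^2)/\kappa$ and $1-u^2=(\kappa-1)(u^2-\theta^2)$, we compute
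\[F'(\theta)=-\artanh(\theta/u)<0,\qquad F(0+)>0,\qquad F(1-)=-\tfrac12\log(\kappa-1)<0.\]
So $F$ has a unique zero $\theta$, and Lemma \ref{dom}(c) gives $\gamma(-a,0)=1/\theta$.

It remains to show that $x=0$ is the worst point. By (\ref{fek}), there are notches $\lambda^nQ$ for $(-a,0)$ with ratio arbitrarily close to $1/\theta$, where all zeros of $Q$ lie in $I$ and some are positive. They satisfy
\begin{equation}\label{major}
\max\{1,s/a\}^n\abs{Q(s)}<\abs{Q(-a)}\qquad(s\in I).
\end{equation}
For $s\ge a$ this is the notch property. For $s\le a$ it holds because $\abs{s-\xi}\le a+\xi$ for each zero $\xi$, strictly if $\xi>0$. We also have
\begin{equation}\label{ratio}
\frac{\abs{s-x}}{a+x}\le\max\{1,s/a\}\qquad(s,x\in I).
\end{equation}
Thus $(\lambda-x)^nQ$ is a notch for every $(-a,x)$, and $\gamma(-a)=1/\theta$.

As $\kappa\to\infty$, part (i) gives $\theta\to0$, and so $u\to0$. With $s=u/\theta>1$, equation (\ref{root}) becomes $s(1+o(1))=\artanh(1/s)$. Hence $s\to s_0$, and the identity $s^2-1=(\theta^{-2}-1)/\kappa$ gives the limit.
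\end{proof}

We end by verifying the claim made for Tikhonov filters. Let $R>\gamma(-a)$. Lemma \ref{dom}(c) and (\ref{fek}), applied between $\gamma(-a)$ and $R$, give a notch $\lambda^nQ$ of ratio less than $R$ that satisfies (\ref{major}). The residual of $k$ conjugate gradient steps for $(1+\DD/a)y=f$, started at zero, is $\pi(\DD)f$. Here $\pi\in\cP_k$ has all its zeros in $I$, and $\pi(-a)=1$. By (\ref{major}) and (\ref{ratio}), the polynomial
\[\rho=\pi\cdot\big(Q/Q(-a)\big)^{\lfloor k/n\rfloor}\]
has degree at most $Rk$, and satisfies $\abs\rho\le\abs\pi$ on $I$ and $\norm\rho_I\le Ce^{-ck}$. Use these constants in the construction of Theorem \ref{thm2}(a), at the single point $z=-a$, and output $y=(1+\DD/a)^{-1}(f-r_{-a})$. The stability estimates are unchanged. The residual is $r_{-a}$, and (\ref{oracle}) bounds its norm by $\sqrt2\norm{\pi(\DD)f}$.

\begin{thebibliography}{99}\small
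\bibitem{LIK} R. Levie, E. Isufi and G. Kutyniok, ``On the transferability of spectral graph filters,'' arXiv:1901.10524, 2019.
\bibitem{Gama} F. Gama, J. Bruna and A. Ribeiro, ``Stability properties of graph neural networks,'' arXiv:1905.04497, 2019.
\bibitem{Kenlay} H. Kenlay, D. Thanou and X. Dong, ``Interpretable stability bounds for spectral graph filters,'' arXiv:2102.09587, 2021.
\bibitem{LHBBK} R. Levie, W. Huang, L. Bucci, M. M. Bronstein and G. Kutyniok, ``Transferability of spectral graph convolutional neural networks,'' arXiv:1907.12972, 2019.
\bibitem{AP} A. B. Aleksandrov and V. V. Peller, ``Operator Lipschitz functions,'' \emph{Russian Math. Surveys}, vol. 71, 2016.
\bibitem{Susnjara} A. Susnjara, N. Perraudin, D. Kressner and P. Vandergheynst, ``Accelerated filtering on graphs using Lanczos method,'' arXiv:1509.04537, 2015.
\bibitem{Liu} J. Liu, E. Isufi and G. Leus, ``Filter design for autoregressive moving average graph filters,'' arXiv:1711.09086, 2017.
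\bibitem{Gratton} S. Gratton, D. Titley-Peloquin, P. Toint and J. Tshimanga Ilunga, ``Differentiating the method of conjugate gradients,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 35, 2014.
\bibitem{MS} A. N. Malyshev and M. Sadkane, ``First-order perturbation theory for the symmetric Lanczos algorithm,'' \emph{Zh. Vychisl. Mat. Mat. Fiz.}, vol. 45, 2005.
\bibitem{Greenbaum} A. Greenbaum, ``Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences,'' \emph{Linear Algebra Appl.}, vol. 113, 1989.
\bibitem{CT} T. Chen and T. Trogdon, ``Stability of the Lanczos algorithm on matrices with regular spectral distributions,'' arXiv:2302.14842, 2023.
\bibitem{MMS} C. Musco, C. Musco and A. Sidford, ``Stability of the Lanczos method for matrix function approximation,'' arXiv:1708.07788, 2017.
\bibitem{Lorentz} G. G. Lorentz, ``Approximation by incomplete polynomials (problems and results),'' in \emph{Pad\'e and Rational Approximation}, Academic Press, 1977.
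\bibitem{SV} E. B. Saff and R. S. Varga, ``The sharpness of Lorentz's theorem on incomplete polynomials,'' \emph{Trans. Amer. Math. Soc.}, vol. 249, 1979.
\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.
\bibitem{AL} O. Axelsson and G. Lindskog, ``On the rate of convergence of the preconditioned conjugate gradient method,'' \emph{Numer. Math.}, vol. 48, 1986.
\bibitem{EKS} P. Erd\H{o}s, A. Kro\'o and J. Szabados, ``On convergent interpolatory polynomials,'' \emph{J. Approx. Theory}, vol. 58, 1989.
\bibitem{Krylov} V. I. Krylov, \emph{Approximate Calculation of Integrals}, Macmillan, 1962.
\bibitem{YF} N. Yamashita and M. Fukushima, ``On the rate of convergence of the Levenberg--Marquardt method,'' \emph{Computing Suppl.}, vol. 15, 2001.
\bibitem{Wedin} P.-\AA. Wedin, ``Perturbation theory for pseudo-inverses,'' \emph{BIT}, vol. 13, 1973.
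\bibitem{CP} T. Chen and D. Persson, ``Optimal near-optimality bounds for the Lanczos method for matrix functions,'' arXiv:2608.07160, 2026.
\bibitem{Cayley} R. Levie, F. Monti, X. Bresson and M. M. Bronstein, ``CayleyNets: Graph convolutional neural networks with complex rational spectral filters,'' arXiv:1705.07664, 2017.
\end{thebibliography}

\end{document}
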